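# Sharp Approximation Guarantees for C51 with Linear Function Approximation via Entropy Production

Claude

*Autonomous unpublished manuscript*

**Abstract.** The C51 algorithm learns return distributions by training a softmax over $K$ atoms with a bootstrapped cross-entropy loss. Existing guarantees under function approximation remove the softmax and replace the loss, and bounding the approximation error of the original update was left open. We solve this problem for on-policy evaluation with linear logits. First, we prove that at discount factor $\gamma$, C51 amplifies the best logit error of its model by at most $O((1-\gamma)^{-1+1/K})$. The bound holds at every equilibrium and, up to an explicit optimization term, on average along a single trajectory from any initialization. When the model is exact, the predictions converge almost surely. Second, we construct problems on which C51 converges and attains this factor, up to an absolute constant, for every $K$. Thus two atoms give the square-root dependence on the horizon familiar from linear temporal-difference learning, and each further atom raises the exponent.

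## 1. Introduction

Distributional reinforcement learning predicts the law of the return instead of its mean. Its best-known algorithm, C51 (Bellemare et al., 2017), places a softmax over a grid of $K$ atoms and takes cross-entropy gradient steps toward a bootstrapped target. The method is widely used, but its behavior under function approximation is poorly understood. For scalar temporal-difference (TD) learning with linear features, the on-policy solution is within a factor $1/\sqrt{1-\gamma^2}$ of the best approximation (Tsitsiklis and Van Roy, 1997, 1999). That proof needs one norm in which the Bellman operator contracts and the regression step does not expand. In C51 the backup contracts in transport distances, whereas the regression is an information projection. Bellemare et al. (2019) therefore analyzed a different algorithm, with linear outputs and a quadratic loss. They left open the convergence and the approximation error of the softmax version, and suggested that distributional methods may be more sensitive to misspecification.

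In this paper we determine the worst-case approximation factor of C51 with linear logits. With $H=1/(1-\gamma)$, it is
$$
\Lambda=H^{1-1/K}
$$
up to absolute constants. As in the classical theorem, misspecification is measured in the space where the model is linear, which here is the space of logits. The upper bound comes from a global incremental inequality for the mean update, and its constants do not depend on the number of states, the conditioning of the features, or the smallest predicted probability. The lower bound holds for the standard architecture, and already for the error in the predicted mean. We also show that the logit error cannot be replaced by the cross-entropy, total variation, or Wasserstein error of the best model.

### 1.1 Related Work

Finite-time bounds for linear TD are given by Bhandari et al. (2018). Optimal approximation factors for linear value estimation are studied by Mou et al. (2023) and Amortila et al. (2023).

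**Categorical distributional learning.** Rowland et al. (2018) prove that a tabular mixture update converges, and ask about the Kullback–Leibler (KL) gradient update. Kaya and Hashemi (2026) develop a finite-iteration theory of asynchronous categorical TD. Kastner et al. (2025) prove convergence of a preconditioned tabular KL update. With function approximation, the closest result is that of Bellemare et al. (2019), who obtain the factor $\sqrt H$ in Cramér distance for linear outputs that may be signed. Peng et al. (2025) give finite-sample bounds for a linear parameterization of this kind. None of these results covers a softmax over shared features. In related settings, Thakoor et al. (2022) analyze tabular cross-entropy bootstrapping of state-visitation distributions, and Pan et al. (2025) study TD with a link function and targets formed in logit space.

**Techniques.** Describing a nonlinearity by an input-output inequality and inserting it into a stability argument is the method of absolute stability theory (Zames and Falb, 1968). Dirichlet forms appear in the analysis of TD in Ollivier (2018) and Liu and Olshevsky (2021). The comparison between entropy production and the Dirichlet form of a square root is standard (Diaconis and Saloff-Coste, 1996), as is the use of paths to prove Poincaré inequalities (Diaconis and Stroock, 1991). We treat Markov noise with the Poisson equation (Benveniste et al., 1990). The main new ingredients are a sharp Poincaré inequality for the categorical backup and a construction that attains it.

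**Notation.** We fix $K\ge2$ and $\gamma\in(0,1)$, and write $\eta=1-\gamma=1/H$. Note that $\sqrt H\le\Lambda\le H$. The atoms are $z_k=k/(K-1)$ for $k=0,\dots,K-1$. A *field* $p$ assigns to each state $s$ a probability vector $p(s)$ on the atoms. We denote total variation (half the $\ell_1$ distance) by $\mathrm{TV}$ and the 1-Wasserstein distance by $W_1$, so $W_1\le \mathrm{TV}$. We write $\operatorname{osc}v=\max_kv_k-\min_kv_k$. For a state distribution $\mu$, the $L^2(\mu)$ norm is $\|\cdot\|_\mu$, and
$$
\langle f,p\rangle_\mu=\sum_{s,k}\mu(s)f(s,k)p(s,k),\qquad W(p,q)=\|W_1(p(\cdot),q(\cdot))\|_\mu .
$$

## 2. Problem Statement

Consider a Markov reward process on a finite state space, with irreducible transition matrix $P$ and stationary distribution $\mu$. A transition is a tuple $\xi=(s,\gamma_\xi,r,s')$ with $r\in[0,1]$ and $\gamma_\xi\in\{\gamma,0\}$, drawn from a law that depends only on $s$. The return from $s$ is $(1-\gamma_\xi)r$ plus $\gamma_\xi$ times the return from $s'$. Thus an ordinary step pays $\eta r$. A *terminal* step, with $\gamma_\xi=0$, ends an episode with payoff $r$, and the next episode starts at $s'$. This covers continuing and episodic tasks, normalized so that returns lie in $[0,1]$.

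### 2.1 The C51 Update

C51 splits each backed-up atom between its two neighbors on the grid. Equivalently, it applies the stochastic matrix $M_\xi$ whose $l$-th row is the law of
$$
\big\lfloor (1-\gamma_\xi)\rho+\gamma_\xi\, l+U\big\rfloor,\qquad \rho=(K-1)r,\quad U\sim\mathrm{Unif}[0,1). \tag{1}
$$
The categorical Bellman operator is $(Tp)(s)=\mathbb E[\,p(s')M_\xi\mid s\,]$. Using the same $U$ for all rows gives an order-preserving coupling that multiplies expected distances by $\gamma_\xi$. By Jensen's inequality and stationarity, $T$ is a $\gamma$-contraction in $W$. Its fixed point $p_\star$ therefore satisfies
$$
W(p,p_\star)\le H\,W(p,Tp)\qquad\text{for every field }p. \tag{2}
$$
The rounding in (1) is unbiased, so the mean of $p_\star(s)$ is the true value $V(s)$.

Given features $\psi(s,k)\in\mathbb R^d$ of Euclidean norm at most one, the model is $p_\theta(s,k)\propto\exp(\theta^\top\psi(s,k))$. The *standard architecture* has $\psi(s,k)=\phi(s)\otimes e_k$, that is, a linear layer followed by a softmax. Along a trajectory $\xi_0,\xi_1,\dots$ with $\xi_t$ leading from $s_t$ to $s_{t+1}$, the algorithm is
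$$
\theta_{t+1}=\theta_t-\alpha_tG(\theta_t,\xi_t),\qquad G(\theta,\xi)=\sum_k\psi(s,k)\big(p_\theta(s)-p_\theta(s')M_\xi\big)_k. \tag{3}
$$
The stationary mean of $G$ is
$$
g(\theta)=\sum_{s,k}\mu(s)\psi(s,k)(p_\theta-Tp_\theta)(s,k),
$$
and we call its zeros *equilibria*. If $V_\theta(s)$ is the mean of $p_\theta(s)$, then $\|V_\theta-V\|_\mu\le W(p_\theta,p_\star)$.

Let $\mathcal L=\operatorname{span}\{\psi(s,k)-\psi(s,l)\}$. The updates lie in $\mathcal L$, and $p_\theta$ depends only on the projection of $\theta$ onto $\mathcal L$. We therefore take all parameters in $\mathcal L$, where $\theta$ is a linear function of the log-ratios of $p_\theta$.

### 2.2 The Approximation Error

When $p_\star$ is positive, the natural error of a parameter is $\|\operatorname{osc}\log(p_\theta/p_\star)\|_\mu$, the error of its logits modulo constants. Since $p_\star$ may have zeros, we also allow comparison with a smoothed target.

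**Definition 1 (Logit error).** A *reference* is a pair $(q,\lambda)$, where $q$ is a strictly positive field, $0\le\lambda\le\frac12$, and $q\ge(1-\lambda)Tq$ entrywise. We define
$$
\varepsilon(\theta)^2=\inf_{(q,\lambda)}\Big\{\|\operatorname{osc}\log(p_\theta/q)\|_\mu^2+\lambda\Big\},\qquad \varepsilon_\star=\inf_\theta\varepsilon(\theta).
$$

If $p_\star$ is positive, then $(p_\star,0)$ is a reference, so $\varepsilon(\theta)$ is at most the unsmoothed error. For every $\lambda\in(0,\frac12]$, the fixed point of $p\mapsto(1-\lambda)Tp+\lambda\,\mathrm{Unif}$ gives a reference. Hence $\varepsilon$ is always finite, and $\varepsilon_\star=0$ for tabular features. Our goal is to find the smallest factor that bounds the error of C51 in terms of $\varepsilon_\star$, uniformly over processes and features.

## 3. Incremental Constraints for the Categorical Backup

Fix a reference $(q,\lambda)$ and write $q=(1-\lambda)Tq+\lambda u$ for a field $u$. Modify the process as follows. With probability $\lambda$, declare the transition terminal and draw its payoff from $u(s)$, keeping $s$ and $s'$. The modified process is again of the form in Section 2. Its operator is $\bar Tp=(1-\lambda)Tp+\lambda u$, with fixed point $q$.

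Draw a transition $\xi$ of the modified process with $s\sim\mu$. Then draw $Z'\sim q(s')$ and $Z\sim M_\xi(Z',\cdot)$. Both $X'=(s',Z')$ and $X=(s,Z)$ have law $\mu(s)q(s,k)$. We define the *energy* of a function $f(s,k)$ by
$$
\mathcal E(f)=\mathbb E\big[(f(X)-f(X'))^2\big].
$$
All proofs are in the appendices.

### 3.1 Entropy Production

We begin by pairing an increment of the logits with the Bellman residual. For $\lambda=0$, this pairing is the entropy production of the chain $X'\to X$.

**Lemma 2.** *Let $p$ be a positive field and $w=p/q$. Then*
$$
(1-\lambda)\langle\log w,\;p-Tp\rangle_\mu\ge\mathcal E(\sqrt w)-2\lambda,\qquad \|\mathrm{TV}(p,\bar Tp)\|_\mu^2\le\mathcal E(\sqrt w).
$$

### 3.2 A Poincaré Inequality

Lemma 2 and (2) give $W(p,q)\le H\sqrt{\mathcal E(\sqrt w)}$. To improve $H$ to $\Lambda$, we use the randomness of the rounding.

**Lemma 3.** *If $H>40\Lambda$, then every function $f$ satisfies*
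$$
\sum_s\mu(s)\operatorname{Var}_{q(s)}f(s,\cdot)\le(40\Lambda)^2\,\mathcal E(f).
$$

The exponent comes from balancing two costs. Following two atoms through $\tau$ backups costs a factor $\tau^2$. By then, every atom between them has received mass of order at least $(\tau/H)^{K-2}$, and neighboring atoms merge in the next backup with probability $1/H$. Crossing the gap therefore costs $H(H/\tau)^{K-2}$. The two costs agree at $\tau=\Lambda$.

**Lemma 4.** *For all $K$ and $\gamma$ and every positive field $p$,*
$$
W(p,q)^2\le(40\Lambda)^2\,\mathcal E\big(\sqrt{p/q}\big),\qquad W(q,p_\star)^2\le\Lambda^2\lambda .
$$

## 4. Approximation Guarantees for C51

We now combine these constraints into a single inequality in parameter space.

**Theorem 5.** *For all $\theta$ and $\theta^\circ$,*
$$
(\theta-\theta^\circ)^\top g(\theta)\ \ge\ \frac{W(p_\theta,p_\star)^2}{(80\Lambda)^2}-5\,\varepsilon(\theta^\circ)^2. \tag{4}
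$$
*In particular, every equilibrium $\hat\theta$ satisfies*
$$
\|V_{\hat\theta}-V\|_\mu\le W(p_{\hat\theta},p_\star)\le\frac{180\,\varepsilon_\star}{(1-\gamma)^{1-1/K}}.
$$

### 4.1 Learning from a Single Trajectory

Inequality (4) is global, so it also controls the sampled algorithm, whether or not an equilibrium exists. For a function $F$ with $\mu$-mean zero, the Poisson equation $Y-PY=F$ has a unique solution with $\mu$-mean zero. Let $t_{\rm mix}\ge1$ be a constant such that $\|Y\|_\infty\le t_{\rm mix}\|F\|_\infty$ for all such $F$. Such a constant exists for every finite irreducible chain.

**Theorem 6.** *Run (3) from any initial state and any $\theta_0$.*

*(a) With a constant step size $0<\alpha\le N^{-1/2}$, every $\theta^\circ$ satisfies*
$$
\frac1N\sum_{t<N}\mathbb E\,W(p_{\theta_t},p_\star)^2\le C\Lambda^2\Big(\varepsilon(\theta^\circ)^2+\frac{\|\theta_0-\theta^\circ\|^2}{\alpha N}+\alpha\,t_{\rm mix}^2\Big),
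$$
*where $C$ is an absolute constant.*

*(b) Let the step sizes be deterministic and nonincreasing, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. If some $\hat\theta$ satisfies*
$$
(\theta-\hat\theta)^\top g(\theta)>0\quad\text{for all }\theta\ne\hat\theta, \tag{5}
$$
*then $\theta_t\to\hat\theta$ almost surely. In particular, if $p_\star$ belongs to the model, then $p_{\theta_t}\to p_\star$ almost surely.*

With $\alpha=1/(t_{\rm mix}\sqrt N)$, the last two terms in (a) sum to $t_{\rm mix}(1+\|\theta_0-\theta^\circ\|^2)/\sqrt N$. By convexity, the same bound holds for the average of the predicted distributions. No projection, preconditioner, or target network is needed. We do not claim that the iterates converge for every misspecified model.

## 5. Worst-Case Examples

### 5.1 The Factor Is Attained

**Theorem 7.** *For every $K\ge2$ and $\gamma\ge15/16$, there are a finite episodic process with positive $p_\star$ and features in the standard architecture with the following properties. The equilibrium $\hat\theta$ is unique and satisfies (5), so C51 converges to it almost surely under the step sizes of Theorem 6(b). Moreover,*
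$$
\|V_{\hat\theta}-V\|_\mu\ \ge\ \frac{\Lambda}{600}\,\inf_\theta\|\operatorname{osc}\log(p_\theta/p_\star)\|_\mu\ \ge\ \frac{\Lambda}{600}\,\varepsilon_\star\ >\ 0 .
$$

The example is built around a corridor of length about $\Lambda/2$ that ends in a win or a loss. Within the corridor, discounting rarely carries the winning atom all the way down to the losing one. An error in the odds of winning that varies slowly along the corridor is therefore almost invisible to the bootstrapped loss. A small misspecification elsewhere in the process can then make this error large.

Theorems 5 and 7 identify the worst-case factor as $\Theta(H^{1-1/K})$. The exponent is $1/2$ for two atoms, $2/3$ for three, and $50/51$ for the grid that gives C51 its name.

### 5.2 Approximating the Probabilities Is Not Enough

Monte Carlo training with the cross-entropy loss competes with the best model in KL divergence. Bootstrapping does not, even on-policy.

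**Proposition 8.** *For $K=2$ and every $\gamma\in(0,1)$, there is a two-state problem in the standard architecture such that*
$$
\inf_\theta\max_s\mathrm{KL}\big(p_\star(s)\,\|\,p_\theta(s)\big)=0,
$$
*while (5) holds at a parameter with $\max_s|V_{\hat\theta}(s)-V(s)|\ge\gamma/8$.*

By Pinsker's inequality, the infimal total variation and Wasserstein errors also vanish in this example. No finite approximation factor is therefore possible for any of these three measures.

## 6. Conclusion

We showed that on-policy C51 with linear logits has worst-case approximation factor $\Theta((1-\gamma)^{-1+1/K})$. The same argument gave a finite-time bound along one trajectory and almost sure convergence for exact models. A finer grid reduces discretization error, but it increases the worst-case sensitivity to misspecification. Our lower bound uses terminal payoffs, and the worst case over tasks that never terminate remains to be determined. Learned features and control are further directions.

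## References

- P. Amortila, N. Jiang, and C. Szepesvári. The optimal approximation factors in misspecified off-policy value function estimation. *ICML*, 2023.
- M. G. Bellemare, W. Dabney, and R. Munos. A distributional perspective on reinforcement learning. *ICML*, 2017.
- M. G. Bellemare, N. Le Roux, P. S. Castro, and S. Moitra. Distributional reinforcement learning with linear function approximation. *AISTATS*, 2019.
- A. Benveniste, M. Métivier, and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.
- J. Bhandari, D. Russo, and R. Singal. A finite time analysis of temporal difference learning with linear function approximation. *COLT*, 2018.
- P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.*, 1996.
- P. Diaconis and D. Stroock. Geometric bounds for eigenvalues of Markov chains. *Ann. Appl. Probab.*, 1991.
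- T. Kastner et al. Categorical distributional reinforcement learning with Kullback–Leibler divergence: Convergence and asymptotics. *ICML*, 2025.
- E. C. Kaya and A. Hashemi. A sharp finite-iteration theory for asynchronous categorical distributional temporal-difference learning. arXiv:2605.06866, 2026.
- R. Liu and A. Olshevsky. Temporal difference learning as gradient splitting. *ICML*, 2021.
- W. Mou, A. Pananjady, and M. J. Wainwright. Optimal oracle inequalities for projected fixed-point equations, with applications to policy evaluation. *Math. Oper. Res.*, 2023.
- Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. Preprint, 2018.
- Y. Pan, J. Wen, C. Xiao, and P. H. S. Torr. An MRP formulation for supervised learning: Generalized temporal difference learning models. *JAIR*, 2025.
- Y. Peng et al. A finite sample analysis of distributional TD learning with linear function approximation. Preprint, 2025.
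- H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.
- M. Rowland, M. G. Bellemare, W. Dabney, R. Munos, and Y. W. Teh. An analysis of categorical distributional reinforcement learning. *AISTATS*, 2018.
- S. Thakoor et al. Generalised policy improvement with geometric policy composition. *ICML*, 2022.
- J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Autom. Control*, 1997.
- J. N. Tsitsiklis and B. Van Roy. Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives. *IEEE Trans. Autom. Control*, 1999.
- G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 1968.

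## Appendix A. Proofs

### A.1 Proof of Lemma 2

Let $\mathbb E_1$ denote expectation over $(X',X)$ conditional on the transition being unmodified. Since $s'\sim\mu$, we have $\mathbb E_1w(X')=1$ and
$$
\langle\log w,p-Tp\rangle_\mu=\mathbb E_1\Big[w(X')\log\frac{w(X')}{w(X)}\Big]\ge2-2\,\mathbb E_1\sqrt{w(X)w(X')},
$$
where we used $\log x\le2(\sqrt x-1)$. Also,
$$
\mathcal E(\sqrt w)=2-2\,\mathbb E\sqrt{w(X)w(X')}\le2-2(1-\lambda)\,\mathbb E_1\sqrt{w(X)w(X')}.
$$
These two displays give the first claim.

For the second, note that $p(s,k)=\mathbb E[w(X)\mathbf 1_{Z=k}\mid s]$ and $\bar Tp(s,k)=\mathbb E[w(X')\mathbf 1_{Z=k}\mid s]$. In particular, $w(X)$ and $w(X')$ both have conditional mean one, so $\mathbb E[(\sqrt{w(X)}+\sqrt{w(X')})^2\mid s]\le4$. By Cauchy–Schwarz,
$$
\mathrm{TV}(p(s),\bar Tp(s))\le\tfrac12\mathbb E\big[|w(X)-w(X')|\,\big|\,s\big]\le\mathbb E\big[(\sqrt{w(X)}-\sqrt{w(X')})^2\,\big|\,s\big]^{1/2}.
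$$
Square and average over $s$. ∎

### A.2 Proof of Lemma 3

Set $\tau=\lceil8\Lambda\rceil\le9\Lambda$. The hypothesis is equivalent to $H>40^K$, and it gives
$$
\eta(K-1)\le\tfrac12,\qquad\eta\tau\le\tfrac14,\qquad\tau\ge4K .
$$
Define
$$
\kappa=(1-\eta(K-1))^\tau\ge e^{-(K-1)/2},\qquad\underline\nu=\frac{\kappa}{2K}\Big(\frac{\eta\tau}{4}\Big)^{K-2}.
$$

**The backup chain.** Let $S_0,S_1,\dots$ be the stationary modified process read backward in time, and let $\xi_n$ be its transition from $S_{n+1}$ to $S_n$. Call these variables the *environment*. Given the environment, draw $Z_0\sim q(S_0)$ and $Z_{n+1}\sim M_{\xi_n}(Z_n,\cdot)$. The reversed process is Markov and $\bar Tq=q$. By induction, each pair $((S_n,Z_n),(S_{n+1},Z_{n+1}))$ has the law of $(X',X)$.

Fix the environment and put $f_n=f(S_n,\cdot)$. Let $\nu_n^i$ be the law of $Z_n$ given $Z_0=i$, and define
$$
D_n(y)=\sum_kM_{\xi_n}(y,k)\big(f_{n+1}(k)-f_n(y)\big)^2,\qquad e_n^i=\sum_y\nu_n^i(y)D_n(y).
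$$
For every $n$, the average of $e^i_n$ over the environment and $i\sim q(S_0)$ is $\mathcal E(f)$. Telescoping and Cauchy–Schwarz give
$$
\sum_y\nu_\tau^i(y)\big(f_\tau(y)-f_0(i)\big)^2\le\tau\sum_{n<\tau}e_n^i. \tag{6}
$$
We claim that, for all $i<j$,
$$
(f_0(i)-f_0(j))^2\le6\tau\sum_{n<\tau}(e_n^i+e_n^j)+\frac{12K}{\eta\,\underline\nu}\,(e_\tau^i+e_\tau^j). \tag{7}
$$

If one of $\xi_0,\dots,\xi_{\tau-1}$ is terminal, then $\nu^i_\tau=\nu^j_\tau$, and (7) follows from (6). Assume that none is. By (1), step $n<\tau$ moves $x$ to $x+1$ with probability $\eta(\rho_n-x)_+$, moves it to $x-1$ with probability $\eta(x-\rho_n)_+$, and otherwise leaves it in place. Any product of at most $\tau$ probabilities of staying in place is at least $\kappa$.

The atoms with $\nu_\tau^i$-mass at least $1/(2K)$ carry at least half of the total mass. By (6), one of them, say $y^i$, satisfies
$$
(f_\tau(y^i)-f_0(i))^2\le2\tau\sum_{n<\tau}e_n^i. \tag{8}
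$$
Choose $y^j$ in the same way. Let $I$ be the integer interval with endpoints $y^i$ and $y^j$.

**Every atom of $I$ has mass.** We show that
$$
\nu^i_\tau(y)+\nu^j_\tau(y)\ge\underline\nu\qquad\text{for all }y\in I. \tag{9}
$$

If $y\in\{i,j\}$, the path that never moves contributes at least $\kappa$.

If $y<i$, one of $y^i,y^j$ is at most $y$. The corresponding chain starts above $y$ and moves by single steps, so it visits $y$ by time $\tau$ with probability at least $1/(2K)$. After its first visit, it stays until time $\tau$ with probability at least $\kappa$. This proves (9), and the case $y>j$ is symmetric.

Finally, let $i<y<j$. At least half of the steps $n<\tau$ have $\rho_n\ge y$, or at least half have $\rho_n\le y$. In the first case put $\ell=y-i\le K-2$. Consider paths from $i$ that move up at exactly $\ell$ of these steps and stay in place at all other steps. Each has probability at least
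$$
\kappa\prod_{x=i}^{y-1}\eta(y-x)=\kappa\,\eta^\ell\ell!.
$$
Since $\tau\ge4K$, there are at least $(\tau/4)^\ell/\ell!$ such paths. Hence $\nu^i_\tau(y)\ge\kappa(\eta\tau/4)^\ell\ge\underline\nu$. In the second case, use paths that move down from $j$.

**Crossing $I$.** Under the coupling (1), rows $y$ and $y+1$ of $M_{\xi_\tau}$ produce the same atom with probability $1-\gamma_{\xi_\tau}\ge\eta$. Therefore
$$
\eta\,(f_\tau(y+1)-f_\tau(y))^2\le2D_\tau(y)+2D_\tau(y+1).
$$
By Cauchy–Schwarz and (9),
$$
(f_\tau(y^i)-f_\tau(y^j))^2\le\frac{4K}{\eta}\sum_{y\in I}D_\tau(y)\le\frac{4K}{\eta\,\underline\nu}(e^i_\tau+e^j_\tau).
$$
Together with (8) for $i$ and for $j$, this proves (7).

**Averaging.** Inequality (7) is symmetric in $i,j$ and trivial for $i=j$. Average it over the environment and independent $i,j\sim q(S_0)$ to obtain
$$
\sum_s\mu(s)\operatorname{Var}_{q(s)}f(s,\cdot)\le\Big(6\tau^2+\frac{24K^2}{\kappa}\,H\Big(\frac{4H}{\tau}\Big)^{K-2}\Big)\mathcal E(f).
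$$
The first term in parentheses is at most $486\Lambda^2$. Since $H(H/\Lambda)^{K-2}=\Lambda^2$, the second is at most $24K^2e^{(K-1)/2}2^{2-K}\Lambda^2$. The bound $K^2e^{-aK}\le(2/(ea))^2$, with $a=\log2-\frac12$, shows that this is at most $864\Lambda^2$. The sum is below $1600\Lambda^2$. ∎

### A.3 Proof of Lemma 4

If $H\le40\Lambda$, apply (2) to $\bar T$, and then use $W_1\le\mathrm{TV}$ and Lemma 2. If $H>40\Lambda$, use that at each state Cauchy–Schwarz gives
$$
W_1(p,q)^2\le\mathrm{TV}(p,q)^2\le1-\Big(\sum_k\sqrt{p_kq_k}\Big)^2=\operatorname{Var}_q\sqrt{p/q},
$$
and apply Lemma 3.

For the second claim, $\mathrm{TV}(q,Tq)\le\lambda$ at each state, so (2) gives $W(q,p_\star)\le H\lambda$. Since $W\le1$, we get $W(q,p_\star)^2\le H\lambda\le\Lambda^2\lambda$. ∎

### A.4 Proof of Theorem 5

Fix a reference $(q,\lambda)$. Write $p=p_\theta$, $v=\log(p_{\theta^\circ}/q)$, $\varepsilon_0=\|\operatorname{osc}v\|_\mu$, and $\mathcal E=\mathcal E(\sqrt{p/q})$. The residual $p-Tp$ sums to zero at each state, so normalizing constants cancel and
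$$
(\theta-\theta^\circ)^\top g(\theta)=\langle\log(p/q),p-Tp\rangle_\mu-\langle v,p-Tp\rangle_\mu .
$$
We have $(1-\lambda)(p-Tp)=(p-\bar Tp)+\lambda(u-p)$. Moreover, $|v(s)^\top(a-b)|\le\operatorname{osc}v(s)\cdot\mathrm{TV}(a,b)$ for probability vectors $a,b$. Lemma 2 and $\lambda\le\frac12$ now give
$$
(1-\lambda)(\theta-\theta^\circ)^\top g(\theta)\ge\mathcal E-2\lambda-\varepsilon_0(\sqrt{\mathcal E}+\lambda)\ge\tfrac12\mathcal E-\varepsilon_0^2-\tfrac94\lambda .
$$
By Lemma 4, $W(p,p_\star)^2\le3200\Lambda^2\mathcal E+2\Lambda^2\lambda$. The right-hand side above is therefore at least
$$
\frac{W(p,p_\star)^2}{(80\Lambda)^2}-\varepsilon_0^2-\tfrac52\lambda .
$$
Divide by $1-\lambda\in[\frac12,1]$ and optimize over references to obtain (4). At an equilibrium the left-hand side of (4) vanishes. Taking the infimum over $\theta^\circ$ and using $80\sqrt5<180$ completes the proof. ∎

### A.5 Proof of Theorem 6

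Write $m=t_{\rm mix}$. Differentiating the softmax shows that $\|p_\theta(s)-p_{\theta'}(s)\|_1\le\|\theta-\theta'\|$. Hence $G$ has norm at most $2$ and is $2$-Lipschitz in $\theta$. Let $Y_\theta$ be the mean-zero solution of
$$
Y_\theta(s)-(PY_\theta)(s)=\mathbb E[G(\theta,\xi)\mid s]-g(\theta).
$$
Testing against unit vectors shows that $Y_\theta(s)$ has norm at most $4m$ and is $4m$-Lipschitz in $\theta$. Put
$$
x_t=\theta_t-\theta^\circ-\alpha_tY_{\theta_t}(s_t),\qquad\zeta_t=\alpha_t^2+\alpha_t-\alpha_{t+1}.
$$
Let $\mathbb E_t$ denote expectation given the history up to $s_t$. Then $\|x_{t+1}-x_t\|\le10m\alpha_t$, and $\mathbb E_t[x_{t+1}-x_t]=-\alpha_tg(\theta_t)+R_t$, where
$$
R_t=\mathbb E_t\big[\alpha_tY_{\theta_t}(s_{t+1})-\alpha_{t+1}Y_{\theta_{t+1}}(s_{t+1})\big],\qquad\|R_t\|\le8m\zeta_t .
$$
Expand $\|x_{t+1}\|^2$. Using $2\|x_t\|\|R_t\|\le\zeta_t\|x_t\|^2+64m^2\zeta_t$ and $2\alpha_t^2|Y_{\theta_t}(s_t)^\top g(\theta_t)|\le16m\alpha_t^2$, we obtain
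$$
\mathbb E_t\|x_{t+1}\|^2\le(1+\zeta_t)\|x_t\|^2-2\alpha_t(\theta_t-\theta^\circ)^\top g(\theta_t)+180m^2\zeta_t. \tag{10}
$$

(a) Here $\zeta_t=\alpha^2$. Insert (4) into (10), multiply by $(1+\alpha^2)^{-t-1}\in[1/e,1]$, take expectations, and sum over $t<N$. This gives
$$
\frac{2\alpha}{e(80\Lambda)^2}\sum_{t<N}\mathbb E\,W(p_{\theta_t},p_\star)^2\le\|x_0\|^2+N\big(10\alpha\,\varepsilon(\theta^\circ)^2+180m^2\alpha^2\big).
$$
The claim follows from $\|x_0\|^2\le2\|\theta_0-\theta^\circ\|^2+32m^2\alpha^2$.

(b) We use the theorem of Robbins and Siegmund (1971). It states that if nonnegative adapted sequences satisfy $\mathbb E_tA_{t+1}\le(1+\zeta_t)A_t-B_t+\zeta_t'$, with $\sum(\zeta_t+\zeta'_t)<\infty$, then almost surely $A_t$ has a finite limit and $\sum B_t<\infty$.

Apply it to (10) with $\theta^\circ=\hat\theta$. Almost surely, $\|\theta_t-\hat\theta\|$ converges and $\sum_t\alpha_t(\theta_t-\hat\theta)^\top g(\theta_t)<\infty$. If the limit were positive, the iterates would eventually stay in a compact set on which the continuous function in (5) has a positive minimum. This contradicts $\sum\alpha_t=\infty$.

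Finally, if $p_{\hat\theta}=p_\star$, then $\varepsilon(\hat\theta)=0$. Since $\theta\mapsto p_\theta$ is injective on $\mathcal L$, (4) implies (5). ∎

## Appendix B. Details of the Worst-Case Examples

### B.1 Proof of Theorem 7

**The process.** Since $H\ge16$, we have $\Lambda\ge4$. Put $n=\lfloor\Lambda/4\rfloor\ge\Lambda/8$. The states are $(\sigma,x)$ with $\sigma=\pm1$ and $x\in\{0,\dots,2n\}\cup\{A,B\}$.

- From $(\sigma,t)$ with $t\ge1$, the process moves to $(\sigma,t-1)$ with reward zero. Denote the corresponding matrix (1) by $M$.
- At $x=0$ and $x=A$, the episode ends with payoff $0$ or $1$, each with probability $\frac12$.
- At $x=B$, the episode ends with a payoff uniform on $\{z_1,\dots,z_{K-1}\}$.
- Each episode starts independently, with a uniform sign and with $x=2n,A,B$ in proportions $1:(2n+1):(2n+1)$.

We make two small changes. First, with probability $\iota>0$, any step is replaced by the end of the episode with a payoff uniform on all atoms. This makes the fixed point positive. It does not depend on $\sigma$, and we denote it by $\pi_x$. Second, with $h(k)=\mathbf 1_{k\ge1}$, we change the payoff law at $(\sigma,A)$ to be proportional to $\pi_A(k)e^{\sigma\delta h(k)}$. This changes $p_\star$ only at $x=A$.

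Both signs have the same stationary mass. Write $\mu_x$ for their total mass at $x$. The quantities $\mu_x$ and $\pi_x$ do not depend on $\delta$, and they are continuous in $\iota$ at $\iota=0$. At $\iota=0$,
$$
\mu_A=\mu_B=\tfrac13,\qquad\mu_t=\frac1{3(2n+1)}.
$$

**The features.** Let $\phi(\sigma,x)=(e_x,\sigma a_x)$, divided by a common constant so that all norms are at most one, where
$$
a_t=\frac{\min\{t,2n-t\}}{n},\qquad a_A=\frac1n,\qquad a_B=L.
$$
The available logits are $c_x(k)+\sigma a_x\beta(k)$ with arbitrary $c_x,\beta\in\mathbb R^K$. Let $\theta^\star\in\mathcal L$ represent $c_x=\log\pi_x$ and $\beta=0$. This parameter is exact at $\delta=0$, and for $\delta>0$,
$$
\|\operatorname{osc}\log(p_{\theta^\star}/p_\star)\|_\mu\le\delta. \tag{11}
$$
We will choose $L$ large, then $\iota$ small, and then $\delta$ small.

**Existence and global attraction.** Fix $L$ and $\iota>0$, and write $g_\delta$ for the mean update. It is smooth in $(\theta,\delta)$, and $g_0(\theta^\star)=0$. Because $\theta$ is a linear function of the log-ratios of $p_\theta$, there is $c>0$ with
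$$
W(p_\theta,p_{\theta^\star})\ge c\min\{\|\theta-\theta^\star\|,1\}\qquad\text{for all }\theta. \tag{12}
$$
By (4) and (12), the Jacobian of $g_0$ at $\theta^\star$ has positive definite symmetric part. The implicit function theorem gives a smooth curve of equilibria $\hat\theta(\delta)$ with $\hat\theta(0)=\theta^\star$.

Choose a ball around $\theta^\star$ on which the symmetric part of the Jacobian of $g_\delta$ stays positive definite for all small $\delta$. Inside the ball, (5) holds by strict monotonicity. Outside it, (12) bounds $W(p_\theta,p_\star)$ away from zero, uniformly for small $\delta$. Since $\varepsilon(\hat\theta(\delta))\to0$ as $\delta\to0$, inequality (4) gives (5) there as well. In particular, the equilibrium is unique for small $\delta$.

**The response to misspecification.** The $\beta$-component of the equilibrium equation is
$$
\sum_{\sigma,x}\mu_x\,\sigma a_x\,(p_{\hat\theta}-Tp_{\hat\theta})(\sigma,x)=0.
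$$
Differentiate at $\delta=0$ and pair with a vector $b\in\mathbb R^K$. The terms containing $\dot c_x$ cancel between the two signs. We are left with
$$
\mathcal B(b,\dot\beta)=\frac{\mu_A}{n}\operatorname{Cov}_{\pi_A}(b,h)\qquad\text{for all }b, \tag{13}
$$
where
$$
\begin{aligned}
\mathcal B(b,\beta)={}&\sum_{t=1}^{2n}\mu_t\Big[a_t^2\operatorname{Cov}_{\pi_t}(b,\beta)-(1-\iota)\,a_ta_{t-1}\operatorname{Cov}_{\pi_{t-1}}(Mb,\beta)\Big]\\
&+\frac{\mu_A}{n^2}\operatorname{Cov}_{\pi_A}(b,\beta)+\mu_BL^2\operatorname{Cov}_{\pi_B}(b,\beta).
\end{aligned}
$$
Constant vectors play no role, so we normalize $b(0)=\dot\beta(0)=0$.

In the corridor, $V$ does not depend on $\delta$. Even and odd functions of $\sigma$ are orthogonal in $L^2(\mu)$. Keeping only the odd part in the corridor gives
$$
\lim_{\delta\downarrow0}\frac{\|V_{\hat\theta(\delta)}-V\|_\mu^2}{\delta^2}\ge\sum_{t=0}^{2n}\mu_ta_t^2\operatorname{Cov}_{\pi_t}(z,\dot\beta)^2. \tag{14}
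$$
We now study the linear system (13) and the right-hand side of (14) at $\iota=0$.

**Little mass reaches zero.** Let $m_t=\pi_t(k\ge1)$. Atom $0$ is absorbing for $M$, so $m_t$ is nonincreasing and $m_0=\frac12$. We claim that
$$
m_0-m_{2n}\le\frac1{4n}. \tag{15}
$$
Put $\tau=2n\le\Lambda/2$ and $j=\min\{K-1,\lfloor H\rfloor\}$. By the order-preserving coupling (1), absorption from $K-1$ is no more likely than absorption from $j$. From $k\le j$, the chain moves down by one with probability $\eta k$ and otherwise stays. A union bound over the jump times bounds the probability of absorption within $\tau$ steps by
$$
\binom\tau j\eta^jj!\le(\eta\tau)^j.
$$
If $j=K-1$, this equals $(\tau/\Lambda)^K/\tau\le1/\tau$. If $j=\lfloor H\rfloor$, it is at most $2^{-j}\le1/H\le1/\tau$. Half of the initial mass is at $K-1$, so (15) follows.

**The corridor barely penalizes $h$.** Since $(Mh)(0)=0$,
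$$
\operatorname{Var}_{\pi_t}h=m_t(1-m_t),\qquad\operatorname{Cov}_{\pi_{t-1}}(Mh,h)=m_t(1-m_{t-1})\le\tfrac14 .
$$
Using $a_0=a_{2n}=0$, the sum of the square brackets in $\mathcal B(h,h)$ rearranges to
$$
\frac12\sum_{t=1}^{2n}m_t(1-m_{t-1})(a_t-a_{t-1})^2+\frac12\sum_{t=1}^{2n-1}a_t^2\big[m_t(m_{t-1}-m_t)+(1-m_t)(m_t-m_{t+1})\big].
$$
Both terms are nonnegative. The first is at most $1/(4n)$, and by (15) so is the second. Also $\operatorname{Var}_{\pi_A}h=\frac14$ and $\operatorname{Var}_{\pi_B}h=0$. Hence
$$
0<\mathcal B(h,h)\le\frac13\Big(\frac{1}{2n(2n+1)}+\frac1{4n^2}\Big)\le\frac1{6n^2}.
$$

**State $B$ removes the other directions.** Split $\{\beta:\beta(0)=0\}$ into the span of $h$ and the subspace of vectors summing to zero. The form $\operatorname{Cov}_{\pi_B}$ vanishes whenever either argument is $h$, and it is positive definite on the second subspace. Taking a Schur complement shows that (13) is nonsingular for large $L$, and that its solution tends to $yh$ as $L\to\infty$, where
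$$
y=\frac{1/(12n)}{\mathcal B(h,h)}\ge\frac n2 .
$$

**The resulting error.** The mean of $z$ under $\pi_t$ is $\gamma^t/2$, and $\gamma^t\ge1-\eta t\ge\frac12$ for $t\le2n$. Therefore
$$
\operatorname{Cov}_{\pi_t}(z,h)=\tfrac12(1-m_t)\gamma^t\ge\tfrac18,\qquad\sum_t\mu_ta_t^2=\frac{2n^2+1}{9n(2n+1)}\ge\frac1{16}.
$$
At $\dot\beta=yh$, the square root of the right-hand side of (14) is thus at least $y/32\ge\Lambda/512$.

Choose $L$ so that (13) is nonsingular and this square root, evaluated at its solution, exceeds $\Lambda/600$. Both properties persist for small $\iota>0$ by continuity. For small $\delta>0$, (14) then gives
$$
\|V_{\hat\theta}-V\|_\mu\ge\Lambda\delta/600.
$$
Together with (11) and Definition 1, this proves the first two inequalities of the theorem. Since the value error is positive, Theorem 5 gives $\varepsilon_\star>0$. ∎

### B.2 Proof of Proposition 8

Let states $1$ and $2$ alternate, with zero rewards and no termination. Then $p_\star$ is concentrated at $0$. Take $\phi(1)=\gamma/2$ and $\phi(2)=1$, and let $\vartheta$ be the weight of atom $1$ minus the weight of atom $0$. The predicted values are
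$$
v_s=\frac{1}{1+e^{-\vartheta\phi(s)}}.
$$
As $\vartheta\to-\infty$, both KL divergences tend to zero.

The $\vartheta$-component of $g$ is a positive multiple of
$$
\gamma(v_1-\gamma v_2)+2(v_2-\gamma v_1)=(2-\gamma^2)v_2-\gamma v_1 .
$$
The ratio $v_2/v_1$ is at least one for $\vartheta\ge0$. On $\vartheta<0$ it increases strictly from $0$ to $1$, because its logarithmic derivative $(1-v_2)-\frac\gamma2(1-v_1)$ is positive there. Hence $g$ has a unique zero, and it changes sign from negative to positive at that zero. This proves (5).

The zero has $\vartheta<0$ and $v_2/v_1=\gamma/(2-\gamma^2)\ge\gamma/2$. For $\vartheta<0$ we have $v_2\le e^\vartheta$ and $v_1\ge\frac12e^{\vartheta/2}$, so $v_2\le4v_1^2$. At the equilibrium, therefore, $v_1\ge\gamma/8$, whereas $V(1)=0$. ∎
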